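# A Complexity Threshold at α = 2 + √5 for FairGrad with Nonincreasing Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

FairGrad trains a multi-task model by following an α-fair combination of the task gradients. Its known guarantees rescale each step using the current gradients. We ask what remains when the learning rates are nonincreasing and fixed in advance, gradients are exact, and updates are not clipped. For a random initialization and α > 1, we determine the number of iterations that the best such schedule needs to reach an ε-Pareto stationary point. The result holds globally for an explicit convex two-task problem in any dimension. It also holds locally at every regular Pareto point of smooth losses with as many parameters as tasks. For α < 2 + √5, the complexity is $\Theta(\log^{\nu}(1/\epsilon))$ with $\nu=(\alpha+1)^2/(1+4\alpha-\alpha^2)$. For α > 2 + √5, the best iterate needs $\Theta(\epsilon^{-(\alpha-1)/(\alpha+1)})$ iterations, and no number of iterations suffices for the last iterate. In this range, every nonsummable schedule drives both losses of the convex example to infinity in probability.

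## 1. Introduction

Multi-task learning (MTL) fits one model to several losses whose gradients may conflict. Gradient manipulation methods such as MGDA (Désidéri, 2012) and Nash-MTL (Navon et al., 2022) resolve the conflict by searching for a direction that helps every task. Ban and Ji (2024) placed these choices on a single scale. Their method, FairGrad, maximizes an α-fair utility of the loss decrease rates, where a larger α gives more protection to slowly improving tasks.

Ban and Ji prove that a subsequence of the iterates converges to a Pareto stationary point. Hu et al. (2026) later obtained an $O(T^{-1/2})$ rate. Both analyses rescale the step using the current gradients, and neither separates one level of fairness from another.

However, the algorithm takes a learning rate schedule as its input, and schedules are usually chosen before training. We show that the guarantees extend only partly to this setting, and that the limits depend sharply on α. Our contributions are as follows.

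- We prove matching upper and lower bounds on the iteration complexity over all nonincreasing schedules (Table 1). At $\alpha_c:=2+\sqrt5$ they match up to the constant in the exponent. They hold globally for a convex example, and locally at every regular Pareto point of $K$ smooth losses on $\mathbb R^K$.
- For $\alpha>\alpha_c$, we show that both losses of the example diverge in probability under every nonsummable nonincreasing schedule, including $\eta_t=1/(t+1)$.
- For every $\alpha>1$, we give a flatter convex example on which every prescribed sequence of rates, monotone or not, fails to converge from almost every point of a strip.

**Table 1.** Iterations needed to reach stationarity ε with probability 1/2 under the best nonincreasing schedule, in the settings of Theorem 5.2. Here $\nu=(\alpha+1)^2/(1+4\alpha-\alpha^2)$.

| Fairness level | Best iterate | Last iterate |
|---|---|---|
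| $1<\alpha<\alpha_c$ | $\Theta(\log^\nu(1/\epsilon))$ | $\Theta(\log^\nu(1/\epsilon))$ |
| $\alpha=\alpha_c$ | $\epsilon^{-\Theta(1)}$ | $\epsilon^{-\Theta(1)}$ |
| $\alpha>\alpha_c$ | $\Theta(\epsilon^{-(\alpha-1)/(\alpha+1)})$ | $\infty$ |

## 2. Related Work

**Convergence in Multi-Task Learning.** The closest results are Theorem 7.3 of Ban and Ji (2024) and the framework of Hu et al. (2026). The latter covers FairGrad after its direction is rescaled into the convex hull of the gradients. We are not aware of an earlier complexity lower bound for the original update under prescribed schedules.

**Nonlinear Gradient Updates.** Geometric schedules for normalized updates are classical (Goffin, 1977), and one of our upper bounds uses such a schedule. Orabona and D'Orazio (2025) show that a Polyak step with an underestimated optimal value converges only from a null set on a scalar quadratic. Their update is also singular at the solution, but it is one fixed map. Our passage from local to global null sets follows Lee et al. (2016), and we discard exceptional learning rates in the spirit of Muşat and Boumal (2025).

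**Intermittent Maps.** With a constant rate, our example reduces to a relative of Boole's map $y\mapsto y-1/y$ (Adler and Weiss, 1973). For a class of maps with a singularity and neutral fixed points, Coates et al. (2022) prove that the absolutely continuous invariant measure is finite exactly when the products of the corresponding orders are below one. That criterion suggests the value of $\alpha_c$. It concerns a single one-dimensional map, whereas we need finite-time bounds in several dimensions that are uniform over schedules. Our control of densities adapts the method of standard pairs (Chernov and Dolgopyat, 2009). We prove all the estimates that we use.

## 3. Preliminaries

### 3.1 Pareto Stationarity and FairGrad

Let $l_1,\dots,l_K$ be losses on $\mathbb R^m$, and let $G(\theta)=[g_1,\dots,g_K]$ collect their gradients. Stationarity is measured by

$$\rho(\theta)=\min\Big\{\|G(\theta)w\|:\ w\ge0,\ \textstyle\sum_iw_i=1\Big\}.$$

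When $\rho(\theta_t)>0$, FairGrad (Ban and Ji, 2024, Algorithm 1) performs

$$\theta_{t+1}=\theta_t-\eta_td(\theta_t),\qquad d=Gw,\qquad G^\top Gw=w^{-1/\alpha},\quad w>0, \tag{1}$$

with elementwise powers. The weights are the unique minimizer of the strictly convex function $\frac12\|Gw\|^2-\sum_i\int_1^{w_i}a^{-1/\alpha}da$. An iterate with $\rho=0$ stays fixed.

Write $\gamma=\frac{\alpha-1}{\alpha+1}$ and, for $\alpha>1$,

$$\beta=\frac1{\gamma(1+\gamma)}=\frac{(\alpha+1)^2}{2\alpha(\alpha-1)}.$$

Then $\beta>1$ exactly when $\alpha<\alpha_c$, and in that case $\nu=\beta/(\beta-1)$.

### 3.2 Schedules and Iteration Complexity

A *schedule* is a sequence $1\ge\eta_0\ge\eta_1\ge\dots>0$. It may depend on the losses, α, the accuracy and the horizon, but not on $\theta_0$. Replacing 1 by another fixed bound only changes constants.

Given sets $V\subset U$, draw $\theta_0$ uniformly from $V$ and define

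$$S_t(\epsilon)=\{\theta_0,\dots,\theta_t\in U\ \text{ and }\ \rho(\theta_t)\le\epsilon\}.$$

The *last-iterate complexity* is the least $T$ for which some schedule gives $S_T(\epsilon)$ probability at least $1/2$. The *best-iterate complexity* uses $\bigcup_{t\le T}S_t(\epsilon)$ instead, so it allows any stopping rule.

## 4. FairGrad near the Pareto Set

### 4.1 Toy Example

Let $H$ be the Huber loss, with $H(a)=a^2/2$ for $|a|\le1$ and $H(a)=|a|-1/2$ otherwise. For $m\ge2$ and $\theta=(x,y)\in\mathbb R\times\mathbb R^{m-1}$, set

$$l_1=H(x+2)+\tfrac12\|y\|^2,\qquad l_2=H(x-2)+\tfrac12\|y\|^2. \tag{2}$$

These losses are nonnegative, convex, coercive and 1-smooth. On the strip $|x|\le1$, their gradients are $(\pm1,y)$ and $\rho=\|y\|$. The gradients are therefore linearly independent at every nonstationary point of the strip, as Ban and Ji assume.

The weights in (1) are $w_1=w_2=(2\|y\|^2)^{-\alpha/(1+\alpha)}$. Hence $x$ never moves, and $y$ stays on a line through the origin. Its signed coordinate on that line satisfies

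$$y_{t+1}=y_t-2^{1/(1+\alpha)}\,\eta_t\operatorname{sgn}(y_t)|y_t|^{-\gamma}. \tag{3}$$

For $\alpha>1$, a close approach to the Pareto set causes a large overshoot.

### 4.2 Intuition

Between overshoots, $|y_t|^{1+\gamma}$ falls by about $\eta_t$ per step. An overshoot resets it to $\eta_t$ times a variable with tail exponent β. The sum of the remaining learning rates thus acts as a budget for recovery.

Reaching high accuracy quickly requires the budget to shrink, but an overshoot beyond the remaining budget cannot be repaired. If $\beta>1$, shrinking the budget slowly makes such overshoots rare. If $\beta<1$, the risk per halving of the budget remains constant however slowly it is spent.

## 5. Theoretical Analysis

The same behavior occurs without the symmetry of (2), under the following condition.

**Assumption 5.1 (Regular Pareto point).** We have $m=K\ge2$, and the losses are $C^\infty$ near $\theta^\star$. The kernel of $G(\theta^\star)$ is spanned by a unit vector $p$ with positive entries. A unit vector $\mathbf n$ spanning the kernel of $G(\theta^\star)^\top$ satisfies $\sum_ip_i\,\mathbf n^\top\nabla^2l_i(\theta^\star)\mathbf n>0$.

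For two strongly convex $C^\infty$ losses in the plane, every Pareto optimal point other than the two single-task minimizers is regular.

**Theorem 5.2.** *Fix $\alpha>1$ and consider either setting:*

*(a) The losses are (2), $V=\{|x|\le1,\|y\|\le1\}$ and $U=\mathbb R^m$.*

*(b) Assumption 5.1 holds, and $V\subset U$ are suitable neighborhoods of $\theta^\star$, which can be taken arbitrarily small.*

*As $\epsilon\to0$, the iteration complexities are those in Table 1. If $\alpha>\alpha_c$, there are $c,C>0$ such that $\Pr(S_T(\epsilon))\le C\epsilon^c$ for every schedule and every $T$. Constants depend only on α, the losses, $V$ and $U$.*

*Proof sketch.* A change of coordinates turns (1) into a perturbation of (3). Conditioned on the past signs of $y_t$, the iterate lies on a curve with a slowly varying density, which determines the tail of each overshoot. An exponential potential then converts every reduction of the remaining budget into a probability of failure. Geometric and constant schedules attain the bounds. The full proof is in Appendices A.1–A.4.

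For $\alpha=2,3,4$, the exponent ν equals $9/5$, $4$ and $25$. For $\alpha=5$ and $10$, which also appear in the search grid of Ban and Ji, the best iterate needs order $\epsilon^{-2/3}$ and $\epsilon^{-9/11}$ steps.

**Theorem 5.3.** *Let $\alpha>\alpha_c$.*

*(a) In setting (a), every schedule with $\sum_t\eta_t=\infty$ gives $l_1(\theta_t)\to\infty$ and $l_2(\theta_t)\to\infty$ in probability.*

*(b) For any $K$ losses of class $C^\infty$ on $\mathbb R^K$, there is a countable set of exceptional learning rates. Under any schedule that avoids it, the initial points from which FairGrad converges to a regular Pareto point form a null set.*

Without curvature across the Pareto set, failure starts at every $\alpha>1$.

**Theorem 5.4.** *Let $\alpha>1$ and $m=2$. In (2), replace $y^2/2$ by $\int_0^{|y|}\min(a^{1/\gamma},1)\,da$. The losses remain convex, coercive and $L$-smooth, with $L=1/\gamma$. For every positive sequence $(\eta_t)$, we have $\rho(\theta_t)\not\to0$ for almost every $\theta_0$ in the strip $|x|\le1$.*

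For comparison, a standard descent argument shows what does extend to prescribed rates.

**Proposition 5.5.** *Let the losses be $L$-smooth and bounded below, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then $\liminf_t\rho(\theta_t)=0$ for every $\alpha>0$. Moreover, $\rho(\theta_t)\to0$ if $\alpha\le1$ or if $d$ is clipped to norm at most one.*

Thus, for prescribed rates on general smooth losses, convergence of ρ along a subsequence can be upgraded to the whole sequence exactly when $\alpha\le1$.

**Discussion on Practical Implementation.** The lower bounds come from the length of $d$. If $d$ is normalized in (2), the schedule $\eta_t=2^{-t-1}$ gives $\rho(\theta_t)\le2^{-t}$ from $V$ for every α. Our results are consistent with the theorem of Ban and Ji, whose step size cancels the singularity. They also make no prediction about minibatch or Adam training of large networks. They show that controlling the step length is a necessary part of a general convergence guarantee for $\alpha>1$.

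## 6. Conclusion

We determined the iteration complexity of FairGrad under prescribed nonincreasing schedules, both for a convex example and near regular Pareto points with $m=K$. At $\alpha=2+\sqrt5$, the cost changes from polylogarithmic to polynomial. Beyond this value, the last iterate cannot be made accurate with constant probability. General losses with $m>K$, and nonmonotone schedules at regular points, remain open.

## Impact Statement

This is a theoretical study of an optimization method. It may help users avoid unstable training when they choose a high fairness level.

## A. Proofs

We assume $\alpha>1$, so $0<\gamma<1$, except in Appendix A.7.

### A.1 Reduction to a Model

For $\mu\le1/28$, a *μ-model* is a recursion with vector $x$ and scalar $y$ of the form

$$(x_{t+1},y_{t+1})=(x_t,\,y_t-s_t)+s_t^2B(x_t,y_t,s_t),\qquad s_t=\eta_t\operatorname{sgn}(y_t)|y_t|^{-\gamma}. \tag{4}$$

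The rates are positive and nonincreasing. The map $B$ is $C^2$ and vanishes when $\max(|y|,|s|)\ge7$. Its derivatives of orders 0, 1 and 2 are bounded by μ. In particular, $\|s^2B\|\le|s|/4$. After rescaling its rates, (3) is the case $B=0$.

**Lemma A.1.** *Suppose Assumption 5.1 holds and $0<\mu\le1/28$. There are smooth local coordinates $(x,y)$ centered at $\theta^\star$, a constant $k\ge1$ and a μ-model with the following properties. The sets $V=\{\|x\|,|y|\le1\}$ and $U=\{\|x\|,|y|\le2\}$ are as small as desired, and:*

1. *On $U$, ρ is within constant factors of $|y|$.*
2. *Under the uniform law on $V$, the density of $y$ given $x$ is at most 1.*
3. *From a point of $U$ with $y\ne0$, the FairGrad step with rate η equals the model step with rate $k\eta$ whenever either step ends in $U$.*

*Proof.* Near $\theta^\star$, the smallest eigenvalue of $G^\top G$ and of $GG^\top$ is simple. Thus $p$ and $\mathbf n$ extend to smooth unit eigenvectors. With $\sigma=\mathbf n^\top Gp$, they satisfy

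$$Gp=\sigma\mathbf n,\qquad G^\top\mathbf n=\sigma p.$$

These identities give $|\sigma|\min_ip_i\le\rho\le|\sigma|$. At $\theta^\star$, we have $\sigma=0$ and $\partial_{\mathbf n}\sigma=\sum_ip_i\mathbf n^\top\nabla^2l_i\,\mathbf n>0$.

Consider the following equation in $a>0$ and $q\perp p$:

$$ap+G^\top Gq=(ap+\sigma^2q)^{-1/\alpha}.$$

At $\theta^\star$, its component along $p$ is $a=a^{-1/\alpha}\sum_ip_i^{1-1/\alpha}$, which has a simple positive root. The other components determine $q$, since $G^\top G$ is invertible on $p^\perp$. The Jacobian is block triangular and invertible, so there is a smooth solution nearby.

Since $(1+\gamma)/\alpha=1-\gamma$, the vector $w=|\sigma|^{-1-\gamma}(ap+\sigma^2q)$ solves (1). Therefore

$$d=\operatorname{sgn}(\sigma)|\sigma|^{-\gamma}A,\qquad A=a\mathbf n+\sigma Gq.$$

The smooth field $A$ satisfies $A^\top\nabla\sigma>0$ near $\theta^\star$. Choose flow coordinates $(x,r)$ with $A=\partial_r$ and $\sigma=r\,b(x,r)$, where $b>0$ is smooth. Replace $r$ by the smooth coordinate

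$$y=r\Big[(1+\gamma)\int_0^1\xi^\gamma\, b(x,\xi r)^\gamma\,d\xi\Big]^{1/(1+\gamma)}.$$

Then $|y|$ is comparable to $|\sigma|$, which gives property 1. Also $|y|^\gamma\partial_ry=|\sigma|^\gamma$. Writing $\theta=\Psi(x,y)$, we obtain $d=\operatorname{sgn}(y)|y|^{-\gamma}\partial_y\Psi$. Taylor's formula gives a smooth $B_0$ with

$$\Psi^{-1}(\Psi-s\,\partial_y\Psi)=(x,y-s)+s^2B_0(x,y,s).$$

Now divide $x,y,s$ by a small $\delta>0$. This multiplies the rate by $k=\delta^{-1-\gamma}$ and replaces $B_0$ by $\delta B_0(\delta\,\cdot)$. Multiply the latter by a fixed cutoff that equals 1 when $\max(\|x\|,|y|,|s|)\le6$ and 0 when this maximum is at least 7. For small δ, the result is a μ-model.

The Jacobian determinant of the chart varies by a factor $1+O(\delta)$ on $V$, which gives property 2. A FairGrad step within $U$ satisfies $y_{t+1}-y_t+O(\delta)=-s_t(1+O(\delta))$. A model step satisfies $|y_{t+1}-y_t|\ge\frac34|s_t|$. In both cases, ending in $U$ forces $|s_t|\le6$, where the cutoff is inactive. This gives property 3. ∎

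### A.2 The Law of an Overshoot

In Appendices A.2 and A.3, the positive constants $c,C$ depend only on α, and μ is small in terms of α. Set

$$z_t=|y_t|^{1+\gamma},\qquad u_t=\eta_t/z_t,\qquad h_t=\eta_t^{1/(1+\gamma)}.$$

Fix $x_0$. Let $\mathbb P$ be the law under which $y_0$ is centered Cauchy with scale $\max(1,h_0)$.

By (4), $y_{t+1}=(1-v_t)y_t$ with $\frac34u_t\le v_t\le\frac54u_t$. Call $t$ a *crossing* if $y_ty_{t+1}<0$. Every time with $u_t\ge2$ is a crossing. We use $v\le1-(1-v)^{1+\gamma}\le2v$ on $[0,1]$ and $|s_t|^{1+\gamma}=\eta_tu_t^\gamma$ to obtain

$$\eta_t/2\le z_t-z_{t+1}\le3\eta_t\quad\text{at a noncrossing}, \tag{5}$$

$$z_t<\tfrac54\eta_t\ \text{ and }\ z_{t+1}\le2\eta_tu_t^\gamma\quad\text{at a crossing},\qquad z_{t+1}\ge\tfrac14\eta_tu_t^\gamma\quad\text{if }u_t\ge4. \tag{6}$$

In particular, $z_{t+1}\ge z_t-3\eta_t$ always holds.

**Lemma A.2.** *Let $\omega_t(y)=|y|+8h_t/\gamma$, and condition on the signs of $y_0,\dots,y_{t-1}$. Then $y_t$ is an increasing function of $y_0$, from an interval onto $\mathbb R$. We have $x_t=\chi(y_t)$, and $y_t$ has a positive density $f$, where*

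$$\|\chi'\|\le1,\qquad \omega_t\|\chi''\|\le A_1,\qquad \omega_t|(\log f)'|\le A_2.$$

*The constants $A_1,A_2$ depend only on α. Along this curve, $dy_{t+1}/dy_t\ge1+\frac34\gamma u_t$.*

*Proof.* At $t=0$, χ is constant and $A_2\ge2+8/\gamma$ suffices. Assume the three bounds at time $t$ and drop the index. As functions of $y$,

$$s=uy,\qquad s'=-\gamma u,\qquad |s''|=\gamma(1+\gamma)u/|y|.$$

Let $E(y)=s^2B(\chi(y),y,s)$. On its support, $|y|,|s|\le7$, so $s^2\le49u$, $|s|\le7u$ and $u^2\le7u/|y|$. The chain rule gives

$$\|E'\|\le C\mu(s^2+|s|u)\le C\mu u,$$

$$\|E''\|\le C\mu\big(s^2\|\chi''\|+s^2+|s|u+u^2+|ss''|\big)\le C\mu u\big(\|\chi''\|+1/|y|\big).$$

Write $(X(y),Y(y))$ for the next iterate. For small μ, we have $Y'\ge1+\frac34\gamma u\ge\|X'\|$. Moreover, $Y\to\mp\infty$ as $y\to0^\pm$, so $Y$ maps each half-line increasingly onto $\mathbb R$.

On either branch, the new graph $\tilde\chi=X\circ Y^{-1}$ has slope at most 1. From $\tilde\chi''=(X''-\tilde\chi'Y'')/Y'^2$ and $\tilde f(Y)\propto f/Y'$, we get

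$$\|\tilde\chi''(Y)\|\le\frac{\|\chi''\|}{Y'}+\frac{Cu}{|y|Y'^2},\qquad |(\log\tilde f)'(Y)|\le\frac{|(\log f)'|}{Y'}+\frac{C(1+A_1)u}{|y|Y'^2}.$$

If $u\le1$, then $|Y|\le|y|$ and $h\le|y|$. If $u>1$, then $|Y|\le2u|y|\le2uh$ and $h\le u|y|$. In both cases, $\omega(Y)\le(1+\gamma u/4)\omega(y)$ and $\omega(Y)\le C(1+u)|y|$. With $\lambda=u/(1+u)$, it follows that

$$\frac{\omega(Y)}{\omega(y)Y'}\le1-\frac{\gamma\lambda}2,\qquad \frac{\omega(Y)\,u}{|y|Y'^2}\le C\lambda.$$

The two new weighted quantities are thus at most $(1-\gamma\lambda/2)A_1+C\lambda$ and $(1-\gamma\lambda/2)A_2+C(1+A_1)\lambda$. Choosing first $A_1$ and then $A_2$ large preserves both bounds. Finally, $\omega_{t+1}\le\omega_t$ because the rates are nonincreasing. ∎

In particular, almost surely no $y_t$ vanishes. Let $t_1<t_2<\cdots$ be the crossings, with $t_j=\infty$ if there are fewer than $j$. For finite $t_j$, put

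$$Z_j=z_{t_j+1},\qquad \Delta_j=\sum_{t_j\le t<t_{j+1}}\eta_t.$$

Summing (5), and using (6) and monotonicity of the rates, gives

$$\Delta_j\le\eta_{t_j}+2Z_j,\qquad\text{and}\qquad Z_j\le3\Delta_j\ \text{ if }t_{j+1}<\infty. \tag{7}$$

Let $\mathbb P_j$ and $\mathbb E_j$ condition on a finite value of $t_j$ and on the signs of $y_0,\dots,y_{t_j+1}$. Under $\mathbb P_j$, the variable $|y_{t_j}|$ ranges over an interval $(0,h')$ with $h'$ comparable to $h_{t_j}$. By Lemma A.2,

$$\text{its density on that interval lies between }c/h_{t_j}\text{ and }C/h_{t_j}. \tag{8}$$

Since $u^\gamma>r$ means $|y|<hr^{-\beta}$, (6) and (8) yield

$$cr^{-\beta}\le\mathbb P_j(Z_j>r\eta_{t_j})\le Cr^{-\beta}\qquad(r\ge1). \tag{9}$$

Let $N_T$ count the crossings before $T$. By (7), $Z_j>3i\eta_{t_j}$ forces $t_{j+1}-t_j>i$. Hence $\mathbb E_j\min(t_{j+1}-t_j,T)\ge c\sum_{i=1}^Ti^{-\beta}$. Over the crossings before $T$, these truncated gaps sum to at most $2T$. Therefore

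$$\mathbb EN_T\le\frac{CT}{\sum_{i=1}^Ti^{-\beta}}\le CT^\beta. \tag{10}$$

### A.3 Bounds That Hold for Every Schedule

Set $\varphi(r)=1$ for $r\ge1$. For $0<r<1$, set

$$\varphi(r)=\begin{cases}r^{\beta-1},&\beta>1,\\ 1/\log(e/r),&\beta=1,\\ 1,&\beta<1.\end{cases}$$

This function is nondecreasing, and $\varphi(2r)\le C\varphi(r)$. Direct integration gives

$$\varphi(r)\int_0^1\min\{1,(r/a)^\beta\}\,da\le Cr^\beta\qquad(0<r\le1). \tag{11}$$

**Lemma A.3.** *For all $T\ge1$ and $n>0$,*

$$\mathbb P(z_T\le e^{-n})\le C\exp\big(-c\,n\,\varphi(n/T)\big).$$

*If $\beta<1$ and $\sum_t\eta_t=\infty$, then $z_T\to\infty$ in probability.*

*Proof.* Fix $\zeta>0$. Define the remaining budget and a potential by

$$R_t=\zeta+3\sum_{t\le i<T}\eta_i,\qquad \ell_i=\log\frac{R_i}{R_{i+1}},\qquad \Lambda_t=\sum_{i<t}\ell_i\varphi(\ell_i).$$

If $z_t\le R_t$ at some time $t\le T$, the same holds at all earlier times. By (6), it holds at every crossing before $T$.

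Let $\tau_j=\min(t_j,T)$, $\mathcal A_j=\{z_{\tau_j}\le R_{\tau_j}\}$ and $W_j=e^{\kappa\Lambda_{\tau_j}}\mathbf 1_{\mathcal A_j}$. We show that $\mathbb EW_{j+1}\le\mathbb EW_j$ for a small $\kappa=\kappa(\alpha)\le1/4$.

If $t_j\ge T$, then $W_{j+1}=W_j$. Otherwise $\mathcal A_j$ holds. Work under $\mathbb P_j$ with $t=t_j$, and write

$$R=R_t,\qquad r=\eta_t/R\le1/3,\qquad D=\log(R/R_{\tau_{j+1}}),\qquad I=\Lambda_{\tau_{j+1}}-\Lambda_t\le D.$$

*Overshoots beyond the budget.* The event $Z_j>R$ excludes $\mathcal A_{j+1}$. By (9),

$$\mathbb P_j(\mathcal A_{j+1})\le1-cr^\beta. \tag{12}$$

*Short returns.* If $D<1$, then $\ell_i\le9\eta_i/R\le9r$ for $t\le i<\tau_{j+1}$. Hence $I\le C\varphi(r)\min(1,\Delta_j/R)$. By (7), (9) and (11),

$$\mathbb E_j[I;\,D<1]\le Cr^\beta. \tag{13}$$

*Long returns.* We claim that, for $a\ge1$,

$$\mathbb P_j(\mathcal A_{j+1},\,D\ge a)\le Cr^\beta e^{-a/2}. \tag{14}$$

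Let $t'\le T$ be the first time with $R_{t'}\le e^{-a}R$. If there is none, the event is empty. On the event, there is no crossing strictly between $t$ and $t'$, and $z_{t'}\le e^{-a}R$. Also,

$$R/6\le\Delta_j\le\eta_t+2Z_j\le C\eta_tu_t^\gamma,$$

so $u_t\ge cr^{-1/\gamma}$.

All signs up to time $t'$ are prescribed on this event. By Lemma A.2, $y_{t'}$ is then an injective function of $y_t$ with derivative at least $cr^{-1/\gamma}$. The possible values of $y_t$ have measure at most $Cr^{1/\gamma}(e^{-a}R)^{1/(1+\gamma)}$. Now apply (8) with $h_t=(rR)^{1/(1+\gamma)}$. Since $1/\gamma-1/(1+\gamma)=\beta$, this proves (14).

We have $e^{\kappa I}-1\le2\kappa I$ if $D<1$, and $e^{\kappa I}-1\le\kappa De^{D/4}$ otherwise. Combining (12)–(14) gives

$$\mathbb E_j[e^{\kappa I}\mathbf 1_{\mathcal A_{j+1}}]\le1-cr^\beta+C\kappa r^\beta\le1$$

for small κ. Thus $\mathbb EW_j$ is nonincreasing. As $\tau_{T+1}=T$,

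$$\mathbb P(z_T\le\zeta)\le\mathbb E\big[e^{-\kappa(\Lambda_T-\Lambda_{\tau_1})}\mathbf 1_{\mathcal A_1}\big]. \tag{15}$$

Take $\zeta=e^{-n}$, and let $t'$ now be the first time with $R_{t'}\le e^{-n/2}$. On $\mathcal A_1\cap\{\tau_1\ge t'\}$, there is no crossing before $t'$ and $|y_{t'}|\le e^{-n/4}$. There are two such sign patterns, and $dy_{t'}/dy_0\ge1$ on each. This event therefore has probability at most $Ce^{-n/4}$.

If instead $\tau_1<t'$, then $\sum_{\tau_1\le i<T}\ell_i\ge n/2$. Terms below $n/(4T)$ contribute at most $n/4$. Hence

$$\Lambda_T-\Lambda_{\tau_1}\ge\tfrac n4\,\varphi\big(n/(4T)\big)\ge c\,n\,\varphi(n/T).$$

Substituting both cases into (15) proves the first claim.

If $\beta<1$, then $\Lambda_T-\Lambda_{\tau_1}=\log(R_{\tau_1}/\zeta)$. If also $\sum_t\eta_t=\infty$, then $t_1<\infty$ by (5), so this quantity tends to infinity with $T$. Dominated convergence in (15), for each fixed ζ, proves the second claim. ∎

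**Lemma A.4.** *For all $T\ge1$ and $n,\epsilon>0$,*

$$\mathbb P\Big(\min_{t\le T}|y_t|\le\epsilon\Big)\le C\epsilon\,T^{1/\gamma}e^{n/(1+\gamma)}+C\exp\big(-c\,n\,\varphi(n/T)\big).$$

*Proof.* Put $\zeta=e^{-n}$. We may assume $\epsilon^{1+\gamma}\le\zeta/(8T)$, since otherwise the first term exceeds 1 for $C\ge8$. Let $T'$ be the first time with $\eta_t<\zeta/(4T)$, capped at $T$.

If $|y_t|\le\epsilon$ for some $t\in[T',T]$, then $z_{T'}\le\zeta/8+3\zeta/4<\zeta$. Lemma A.3 and the monotonicity of φ bound this probability by the second term. When $T'=0$, the bounded initial density gives the same bound.

If $|y_t|\le\epsilon$ for some $t<T'$, then $u_t\ge2$, so $t$ is a crossing. By (8), each crossing before $T'$ has conditional probability at most $C\epsilon(T/\zeta)^{1/(1+\gamma)}$ of being this close. Multiplying by $\mathbb EN_T\le CT^\beta$ gives the first term. ∎

### A.4 Proof of Theorem 5.2

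By (3) and Lemma A.1, it suffices to treat the model with accuracy measured by $|y|$. Condition on $x_0$ and, in setting (a), on the line containing $y_0$. The actual law $\mathbb P_0$ of $y_0$ is supported on $[-1,1]$. Its density is at most $f_{\max}$, where $f_{\max}=m$ in (a) and $f_{\max}=1$ in (b). Thus

$$\mathbb P_0\le2\pi f_{\max}\max(1,h_0)\,\mathbb P, \tag{16}$$

and this factor is bounded over all schedules.

**Lower bounds.** Suppose the best iterate succeeds with probability at least $1/2$. By (16), the right side of Lemma A.4 is bounded below by a positive constant.

For $\beta\ge1$, take $n=\log(1/\epsilon)$. Then either $T\ge c\epsilon^{-\gamma^2/(1+\gamma)}$ or $n\varphi(n/T)\le C$. For small ε, both alternatives give $T\ge cn^{\beta/(\beta-1)}$ if $\beta>1$, and $T\ge\epsilon^{-c}$ if $\beta=1$. These bounds also apply to the last iterate.

For $\beta<1$, take $n$ to be a large constant. This gives $T\ge c\epsilon^{-\gamma}$. Lemma A.3 also gives $\mathbb P_0(|y_T|\le\epsilon)\le C\epsilon^c$ for all $T$. The last-iterate complexity is therefore infinite for small ε.

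**Upper bounds for $\beta\ge1$.** Put $n=(1+\gamma)\log(1/\epsilon)$. For $T\ge3n$, set

$$a=n/T,\qquad b_t=(1-a)^t,\qquad \eta_t=2ab_t.$$

Initially $z_0\le b_0$. By (5), a noncrossing step preserves $z_t\le b_t$. By (9), a crossing has $Z_j>b_{t_j+1}$ with conditional probability at most $Ca^\beta$. By (10) and (16), the probability of any violation up to time $T$ is at most

$$Ca^\beta\,\mathbb EN_T\le\begin{cases}Cn^\beta/T^{\beta-1},&\beta>1,\\ Cn/\log T,&\beta=1.\end{cases}$$

For a large constant $C'$, this is at most $1/2$ when $T=\lceil C'n^\nu\rceil$ or $T=\lceil e^{C'n}\rceil$, respectively. Without a violation, $|y_t|\le1$ throughout and $|y_T|\le\epsilon$. Also $\sum_t\eta_t\le2$.

**Upper bound for $\beta<1$.** Use the constant rate $\eta=\epsilon^\gamma/2$. All $t_j$ are finite by (5). Whenever $|y_t|>\epsilon$, we have $|s_t|\le1/2$. Hence $|y_t|\le1$ up to the first time that $|y_t|\le\epsilon$.

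Let $J$ be the first index with $\Delta_J>3$. A crossing with $|y_{t_j}|>\epsilon$ has $Z_j\le1$, and so $\Delta_j\le3$ by (7). Therefore $|y_{t_J}|\le\epsilon$. By (7) and (9),

$$\mathbb P_j(\Delta_j>3)\ge c\eta^\beta,\qquad \mathbb E_j\min(\Delta_j,3)\le C\eta^\beta.$$

The event $\{J\ge j\}$ is determined by the conditioning in $\mathbb P_j$. Thus $J$ is finite almost surely, and

$$\mathbb E\sum_{j<J}\Delta_j\le C\sum_j\mathbb P(J\ge j,\ \Delta_j>3)=C.$$

Also $\eta t_1\le2$ when $z_0\le1$. Markov's inequality and (16) give $\eta t_J\le C$ with $\mathbb P_0$-probability at least $1/2$. The best iterate thus succeeds within $C\epsilon^{-\gamma}$ steps.

**Staying in $U$.** In setting (b), both schedules have $h_0\le1$, so the constants in the upper bounds depend only on α. On the success events, $|y_t|\le1$ and $\sum_t\eta_t\le C$ up to the time of success.

At a noncrossing, $s_t^2=u_t\eta_t|y_t|^{1-\gamma}\le2\eta_t$. At a crossing,

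$$s_t^2\le4(y_t^2+y_{t+1}^2)\le5\eta_t+4Z_j.$$

By (7), the $Z_j$ before the time of success sum to at most $3\sum_t\eta_t+1$. Hence $\|x_t-x_0\|\le\mu\sum_is_i^2\le C\mu$. Fixing μ small in terms of α makes this at most 1. The model trajectory then stays in $U$ and is a FairGrad trajectory by Lemma A.1. ∎

### A.5 Proof of Theorem 5.3

Part (a) follows from Lemma A.3 and (16), because $l_i\ge\|y\|^2/2$.

For part (b), $d$ is smooth on $\{\rho>0\}$ by the implicit function theorem. For each θ there, the polynomial $\eta\mapsto\det(I-\eta\nabla d(\theta))$ equals 1 at zero and has at most $K$ roots. Each point therefore belongs to at most $K$ of the critical sets indexed by η. On any ball, their measures sum to at most $K$ times its volume. Only countably many rates can thus have a critical set of positive measure.

For every other rate, the update on $\{\rho>0\}$ is a local diffeomorphism outside a null set. On $\{\rho=0\}$ it is the identity. Preimages of null sets are therefore null.

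Cover the regular Pareto points by the interiors of countably many sets $V$ from Theorem 5.2. Fix one of them and a time $t_0$. Consider the points of $V$ whose trajectories under $(\eta_{t_0+t})_t$ stay in $U$ and satisfy $\rho\to0$. By Fatou's lemma and Theorem 5.2, their relative measure is at most $C\epsilon^c$ for every ε. They form a null set.

Any trajectory converging to a regular point lies in one of these null sets at the corresponding time $t_0$. Taking preimages and a countable union finishes the proof. ∎

### A.6 Proof of Theorem 5.4

On the strip, $\rho=\min(|y|^{1/\gamma},1)$. The computation leading to (3) now gives

$$y_{t+1}=y_t-\tilde\eta_t\operatorname{sgn}(y_t)\max(1/|y_t|,1),\qquad \tilde\eta_t=2^{1/(1+\alpha)}\eta_t.$$

Both inverse branches are 1-Lipschitz, so preimages of null sets are null. Only countably many values of $y_0$ reach zero exactly. Any other trajectory tending to zero eventually follows the Boole maps $y\mapsto y-\tilde\eta_t/y$.

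The inverse branches of a Boole map are $v\mapsto\frac12\big(v\pm\sqrt{v^2+4\tilde\eta_t}\big)$. Their derivatives are positive and sum to one, which is the classical proof that the map preserves Lebesgue measure. Every composition of these maps thus pulls $[-\epsilon,\epsilon]$ back to a set of measure $2\epsilon$.

By Fatou's lemma, the points tending to zero under any sequence of Boole maps form a null set. Pulling these sets back from each possible starting time proves the theorem. ∎

### A.7 Proof of Proposition 5.5

We may assume that no iterate is stationary. Let $r_i=g_i^\top d/\|d\|>0$, and let $M$ be their power mean of order $1-\alpha$. From $w_i=(\|d\|r_i)^{-\alpha}$ and $\|d\|=\sum_iw_ir_i$, the power mean inequality gives

$$\|d\|=K^{1/(1+\alpha)}M^{-\gamma},\qquad \rho\le\frac{\|d\|}{\sum_iw_i}=\frac{\sum_ir_i^{1-\alpha}}{\sum_ir_i^{-\alpha}}\le M\le\frac1K\sum_ir_i.$$

Let $s_t$ be the step length, with or without clipping, and let $\mathcal L$ be the average loss. Smoothness gives

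$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-s_tM_t+\tfrac L2s_t^2. \tag{17}$$

Suppose $\rho(\theta_t)\ge\epsilon$ for all large $t$, where $0<\epsilon\le1$. Then $s_t/M_t\le K\eta_t\epsilon^{-1-\gamma}\to0$ and $s_tM_t\ge\eta_t\epsilon^2$. By (17), $\mathcal L(\theta_t)\to-\infty$, which is impossible. Hence $\liminf_t\rho(\theta_t)=0$.

If $\alpha\le1$ or $d$ is clipped, then for large $t$ either $s_t\le K\eta_t$ or $Ls_t\le M_t$. Thus $Ls_t^2\le s_tM_t+LK^2\eta_t^2$. By (17), both $\sum_ts_tM_t$ and $\sum_ts_t^2$ are finite. Since ρ is $L$-Lipschitz,

$$|\rho(\theta_{t+1})^2-\rho(\theta_t)^2|\le2Ls_tM_t+L^2s_t^2.$$

So $\rho(\theta_t)^2$ converges, and its limit is zero. ∎
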